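# THE PRICE OF FORGETTING IN MINIMUM DELAY ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study routing with least expected delay in a directed network. The delays of the links leaving each node are driven by an independent ergodic Markov chain, which can be measured only at that node. We determine what memory and computation are worth in the worst case, in terms of the mixing time τ of the chains, measured in separation.

Given τ, a memoryless policy that never returns to a node can be found in polynomial time, and its delay is within a factor τ of the best policy with unlimited memory. It is exactly optimal when no link delay is below τ. The factor is asymptotically tight, including its constant. For every ε > 0 and all large τ there is a network in which every policy carrying at most c(ε)τ/log²τ bits loses a factor (1−ε)τ. Approximating the optimal delay within (1−ε)τ is NP-Hard. In contrast, O(τ log²τ) bits suffice for a factor 1+ε when the size and delays of the network are polynomial in τ.

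## I. INTRODUCTION

A message that crosses a changing network learns about the links it passes. Using that knowledge is costly, since it must be carried in the header and every node must compute with it. A designer therefore needs to know how much delay is lost by ignoring it, and how much of the loss a modest header would recover.

A model for this question was given by Orda, Rom and Sidi [1]. Each node has its own Markov chain, and a traveler sees only the node at which he stands. They show by example that memory helps, and prove that the finite-horizon problem is NP-Hard with or without it. They solve the case of nodal delays, in which the random part of the delay is common to all links leaving a node. For general networks they give an ε-optimal finite-horizon algorithm, which is polynomial when the second eigenvalues of the chains are polynomially small in the size of the network. The loss due to forgetting, and the approximability of the problem for slower chains, were left undetermined.

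Most other tractable cases remove the need for memory by assumption. In [2,3] the network is acyclic, and in [3,4,5] the states are drawn afresh at each slot or visit. At the other extreme the states never change. This gives the stochastic Canadian traveler problem [6,7], whose exact solution is PSPACE-hard [8]. Constant-factor approximations are known for related restless bandits, which have no graph constraint [9]. Short observation windows are known to suffice for certain partially observed decision processes [10,11]. To our knowledge, no ratio depending only on mixing was known for the model of [1], nor any lower bound on the amount of memory required.

Our aim is to settle both questions for the infinite-horizon problem, with τ as defined in Section II.

- **Forgetting costs at most a factor τ** (Theorem 1). The policy is deterministic, memoryless and loop-free, and is found in polynomial time given the mixing times. It is exactly optimal for a class of networks that contains the nodal delays of [1] and every network whose links are at least τ slots long.
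- **A short header does not help in the worst case** (Theorem 2). For large τ, the loss can be (1−ε)τ for every policy with up to order τ/log²τ bits, even with randomization, a clock and unlimited computation.
- **Efficient computation does not help in the worst case** (Theorem 3). A ratio of (1−ε)τ is NP-Hard to attain, even with unlimited memory. Under the Exponential Time Hypothesis it requires time exponential in τ^{1−o(1)}.

We also extend the truncation method of [1] to the infinite horizon (Theorem 4). For networks whose size and delays are polynomial in τ, this reveals a threshold. The worst-case ratio stays at (1−o(1))τ until the header has nearly τ bits, and it is 1+ε once the header is a polylogarithmic factor longer.

Section II presents the model. The memoryless policy is given in Section III, the lower bounds in Section IV, and the truncation result in Section V. The longer proofs are collected in the Appendix.

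## II. THE MODEL

The network is a directed graph $G(V,B)$ with $n$ nodes, a source $v_s$, and a destination $v_d$ that is reachable from every node. Time is slotted. Node $i$ carries an irreducible aperiodic Markov chain with at most $m$ states, transition matrix $P_i$ and steady-state vector $\pi_i$. The chains are independent, start in steady state, and are unaffected by the traveler. When node $i$ is in state $j$, link $(i,k)$, $k\ne i$, has a positive integer delay $d_{ik}(j)$. The input lists the rational matrices $P_i$ and the delays explicitly.

A traveler at node $i$ measures its state, and then either waits one slot or departs on a link. A *policy* $tp$ is any rule, possibly randomized, for making these decisions from his history. Its expected delay from $v_s$ to $v_d$ is $D(tp)$, and $D^*$ is the infimum over all policies. This is problem *DM* of [1].

Decisions depend on the chains only through measurements. Hence, given the history, the states of different nodes are independent. A node never measured has law $\pi_i$, and a node last measured $t$ slots ago in state $j$ has law $P_i^t(j,\cdot)$.

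A policy is *memoryless* if its move is a function of the current node and state, as in problem *MDM* of [1]. A *$b$-bit policy* carries a header of $b$ bits. Its move and its new header are drawn from an arbitrary distribution depending on the node, the measured state, the old header and the time. Nothing is stored at the nodes.

We measure mixing by separation [12]. Let $s_i(0)=1$ and

$$s_i(t)=\max_{j,j'}\Big[1-\frac{P_i^t(j,j')}{\pi_i(j')}\Big]\quad(t\ge1),\qquad \tau_i=\sum_{t\ge0}s_i(t),\qquad \tau=\max_i\tau_i .$$

Separation is nonincreasing and submultiplicative, and it bounds the total variation distance from $\pi_i$. For reversible chains, $\tau_i$ is within a constant factor of the usual mixing time [13]. A *refresh chain* keeps its state with probability $\lambda$ and otherwise redraws it from $\pi_i$. It is reversible and, if it has at least two states, $\tau_i=1/(1-\lambda)$.

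Our algorithms are given the $\tau_i$. Rational upper bounds may be used instead, and the guarantees then hold in terms of those bounds.

## III. ROUTING WITHOUT MEMORY

A traveler gains from returning to a node only if its state has improved. We bound this gain and make every departure cost at least as much. Returning then becomes pointless, and a traveler who never returns has nothing to remember. Define

$$\sigma_i(j)=\max_{k,j'}\,[d_{ik}(j)-d_{ik}(j')],\qquad \gamma_i(j)=\min\{\tau_i,\sigma_i(j)\},$$

$$c_{ik}(j)=\max\{d_{ik}(j),\gamma_i(j)\},\qquad \rho=\max_{i,k,j}\frac{c_{ik}(j)}{d_{ik}(j)} .$$

Clearly $1\le\rho\le\tau$.

**Loop-Free Algorithm:**

1. With $W_{v_d}=0$ and $W_i=\sum_j\pi_i(j)F_i(j)$, solve for all $i\ne v_d$ and all $j$
$$F_i(j)=\min\Big\{1+(P_iF_i)(j),\ \min_k\,[c_{ik}(j)+W_k]\Big\}.\tag{1}$$
2. At node $i$ in state $j$, depart to a minimizing neighbor if the second term of (1) is strictly smaller than the first. Otherwise wait.

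Call this policy $tp^\circ$. System (1) is the optimality equation of an auxiliary problem, in which links cost $c_{ik}(j)$ and every arrival finds a fresh state of law $\pi_k$. This is a finite stochastic shortest path problem with positive costs and a reachable destination. Thus (1) has a unique solution, linear programming finds it in polynomial time, and any policy attaining the minima is optimal for the auxiliary problem [14].

**Lemma 1:** For all $i\ne v_d$, all $j$ and all $t\ge1$:

(a) $F_i(j)-(P_i^tF_i)(j)\le\gamma_i(j)$ and $F_i(j)-W_i\le\gamma_i(j)$.

(b) If $tp^\circ$ departs from $i$ to $k$ in state $j$, then $W_k<W_i$.

**Proof:** Write $F,P,\pi$ for $F_i,P_i,\pi_i$. By (1), the vector $y=1+PF-F$ is nonnegative, and $\pi y=1$. Every row of $P^t$ dominates $(1-s_i(t))\pi$. Hence, for $t\ge0$,

$$P^tF-P^{t+1}F=1-P^ty\le s_i(t).$$

Summing, and using $P^tF\to W_i$, we obtain

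$$F-P^tF\le\tau_i,\qquad F\le 1+PF\le W_i+\tau_i .$$

Suppose that $\gamma_i(j)=\tau_i$. Then (a) is proved. A departure requires $c_{ik}(j)+W_k<1+(PF)(j)\le W_i+\tau_i$, and $c_{ik}(j)\ge\tau_i$, which gives (b).

Suppose now that $\gamma_i(j)=\sigma_i(j)$. Let $\mu=c_{ik'}(j')+W_{k'}$ be the least such value over all neighbors and states. The smallest entry of $F$ cannot be attained by waiting, so $F\ge\mu$. Also,

$$F(j)\le c_{ik'}(j)+W_{k'}\le\mu+c_{ik'}(j)-d_{ik'}(j')\le\mu+\sigma_i(j),$$

which gives (a). At a departure, $W_k=F(j)-c_{ik}(j)\le\mu\le W_i$. If $W_i=\mu$ then $F\equiv\mu$, and so $W_k=\mu-c_{ik}(j)<W_i$. Thus the inequality is always strict. □

**Theorem 1:** The policy $tp^\circ$ is memoryless, never returns to a node that it has left, and satisfies

$$D(tp^\circ)\le\rho D^*\le\tau D^* .$$

**Proof:** By Lemma 1(b), every arrival under $tp^\circ$ is at an unvisited node. The travel therefore has the same law as in the auxiliary problem, and $D(tp^\circ)\le W_{v_s}$.

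Let $tp$ be any policy of finite expected delay. Let $C$ be its number of waiting slots plus the sum of $c_{ik}(j)$ over its departures. Then $E[C]\le\rho D(tp)$, so it suffices to show that $W_{v_s}\le E[C]$.

For $i\ne v_d$, let $Y_i=W_i-F_i(j)$, where $j$ is the state most recently measured at $i$. Let $Y_i=0$ before the first visit. The conditional expected change of $Y_i$ at a measurement is:

- zero at the first visit;
- at most $1$ after a waiting slot, by (1);
- at most $\gamma_i(j)\le c_{ik}(j)$ on returning after a departure to $k$ in state $j$, by Lemma 1(a).

The changes are bounded and their expected number is finite. By optional stopping, at the end of the travel,

$$E\Big[\sum_iY_i\Big]\le E\big[\text{waiting slots}+\text{cost of departures that are followed by a return}\big].\tag{2}$$

Now consider the *last* departure from each visited node $i\ne v_d$. Say it leads to $k(i)$ and has cost $c_i$. The final value of $Y_i$ refers to the state at this departure. By (1) and Lemma 1(a),

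$$c_i+Y_i\ge W_i-W_{k(i)},\qquad c_i+Y_i\ge0 .$$

Following last departures from $v_s$ gives a simple path to $v_d$, since their times increase. Apply the first inequality on this path and the second to all other visited nodes. This yields $W_{v_s}\le\sum_i(c_i+Y_i)$. Taking expectations and using (2) gives $W_{v_s}\le E[C]$. □

**Corollary:** Problem *DM* is solved exactly by $tp^\circ$ if every node $i$ satisfies at least one of the following:

(i) all its link delays are at least $\tau_i$;

(ii) its delays are nodal, i.e., $d_{ik}(j)=d_i(j)+d_{ik}$ with both terms nonnegative;

(iii) none of its links varies by more than the smallest delay at the node.

**Proof:** In each case $\gamma_i(j)\le d_{ik}(j)$ for all $k$ and $j$, so $\rho=1$. □

Case (ii) recovers the optimality of never returning proved in [1]. Case (i) includes states that are independent from slot to slot, for which $\tau_i=1$. It also includes correlated links with long propagation delays, on any topology.

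Condition (i) cannot be relaxed by a constant factor. Call a node a *ticket* if it has a two-state refresh chain with mixing time $\tau$, whose *winning* state has a small steady-state probability $p$. Let its link to $v_d$ have delay $\delta<\tau$ in that state and $\tau/p$ otherwise. Let many disjoint rows of $L$ tickets lead from $v_s$ back to $v_s$, over links of delay $\delta$.

Trying one row after another takes about $(1+1/L)\delta/p$ slots. A traveler who never returns reaches at most $L$ tickets, and each slot spent waiting at a losing ticket wins with probability $p/\tau$. His expected delay is therefore at least $(1-Lp)\tau/p$. The ratio approaches $\tau/\delta$ as $L\to\infty$ and $Lp\to0$.

## IV. LIMITS OF MEMORY AND COMPUTATION

The last example needs loops but little memory, since a row may be chosen at random. We now put a barrier in front of the rows. A traveler who knows the barrier crosses it quickly and obtains nearly one new ticket per slot. Any other traveler does essentially no better than to wait at a ticket, which is $\tau$ times slower.

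The barrier is a series of stages in which a wrong move leads back to the source, as in the reset examples of [15]. To make all of it worth remembering, we send the traveler to a random part of each stage. A single random node would not accomplish this. If its chain is fast, he can wait for the outcome he wants. If it is slow, he can come back and find the same outcome. We therefore let a fast node choose among many slow ones.

Fix $\eta\le1/2$ with $1/\eta$ an integer, and let $\tau$ be an integer that is large in terms of $\eta$. Set

$$A=\eta^{-2},\quad q=\frac1{64(A+1)},\quad r=\lceil8\log_2\tau\rceil,\quad L=r/\eta,\quad p=\tau^{-2},\quad T=\tau^4,$$

and let $K$ be a positive integer with

$$K\le\frac{\eta q\,\tau}{28r^2}.\tag{3}$$

A link has delay $1$ when *open* and $T$ when *closed*. A *slow* node has a refresh chain with $\lambda=1-1/\tau$. The network is built from the following parts.

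- A **selector** for a distribution $\nu$ consists of a *hub* and $\tau^4$ *relays*. The hub redraws a uniform state $z\in\{1,\dots,\tau^4\}$ in every slot, and only its link to relay $z$ is open. Each relay is slow with steady-state law $\nu$. Each of its states, called an *outcome*, opens a prescribed set of links.
- A **lock** is a set of $\tau$ slow two-state nodes called *doors*. Each door is *good* with steady-state probability $q$. It has an always open link to $v_s$, and a link to the successor of the lock that is open only when the door is good.
- A **stage** is an arrangement of selectors and locks, specified below, which is entered at a hub. There are $r$ stages in series. The source has an open link to the first stage and a closed link to $v_d$. The last stage leads to a node $v_f$.
- From $v_f$, open links lead through $\tau^5$ disjoint **rows** of $L$ tickets back to $v_s$. Each ticket is slow and wins with steady-state probability $p$. Its link to $v_d$ is open only when it wins.

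The nodes $v_s$ and $v_f$ have a single state. All chains are reversible, and the network has mixing time $\tau$. Below, $O(\eta)$ hides an absolute constant.

**Lemma 2:** Suppose that each stage has at most $2K$ designated locks with the following property. Whatever the outcomes of the selectors, the stage can be crossed in at most six hops over open links, using only designated locks and any chosen door in each, provided those doors are good. Then $D^*\le(1+O(\eta))\tau^2$.

**Proof:** See the Appendix. □

A *run* is the travel from a departure from $v_s$ until the next arrival at $v_s$ or $v_d$. A stage entered at time $t$ is crossed *quickly* if it is completed in the same run by time $t+A\tau$.

Call a policy *stalled* if the following holds for some filtration containing the traveler's history. Except on an event of probability at most $\tau^{-4}$, at every entry to a stage before time $T$ the conditional probability of a quick crossing is at most $1/16$.

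**Lemma 3:** The delay of a stalled policy, even when truncated at $T$, has expectation at least $(1-O(\eta))\tau^3$.

**Proof:** See the Appendix. □

For the first lower bound, a stage consists of one selector with $K$ equally likely outcomes, and $K$ locks. Outcome $a$ opens the links to the doors of lock $a$, and every lock leads to the next stage. A short header cannot point to good doors in most of the locks.

**Theorem 2:** For every $\varepsilon>0$ there is $c>0$ with the following property. For every sufficiently large integer $\tau$ there is a network with reversible chains, mixing time $\tau$, and size and delays polynomial in $\tau$, in which every $b$-bit policy with $b\le c\tau/\log^2\tau$ satisfies

$$D(tp)\ge(1-\varepsilon)\tau D^* .$$

**Proof:** See the Appendix. □

Even with unlimited memory, a traveler has recent measurements of only $O(\tau)$ doors. For the second lower bound we make it hard to decide which doors he should keep track of.

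**Theorem 3:** Fix $\varepsilon>0$. Given a network with reversible chains and its mixing time $\tau$, it is NP-Hard to approximate $D^*$ within a factor $(1-\varepsilon)\tau$, even when $\tau$ is required to exceed any fixed constant. Under the Exponential Time Hypothesis [16], for no $\beta>0$ can this be done in time $2^{\tau^{1-\beta}}$ times a polynomial in the input size.

**Proof:** See the Appendix. □

Theorem 3 concerns the value $D^*$. Its networks can be simulated for $T$ slots in polynomial time, and Lemma 3 bounds the truncated delay. Hence a polynomial-time routing procedure with ratio $(1-\varepsilon)\tau$ for all large $\tau$ would put NP in BPP.

## V. ROUTING WITH A LONG HEADER

We now show that Theorem 2 is nearly tight in the number of bits. The idea of discarding old measurements is that of [1]. We apply it on the infinite horizon, with a relative error.

**Theorem 4:** Let $d$ be the largest delay, let $0<\varepsilon\le1$, and let $l=\lceil2\tau\rceil\,\lceil\log_2(3nd/\varepsilon)\rceil$. There is a policy with $O(l\log(nm))$ bits and $D(tp)\le(1+\varepsilon)D^*$. It can be found in time $(nm)^{O(l)}$ times a polynomial in the input size.

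**Proof:** Since $(t+1)s_i(t)\le\tau$, we have $s_i(\lceil2\tau\rceil)\le1/2$. Hence $s_i(l)\le\varepsilon/(3nd)$.

Let the header record the measurement, if any, made in each of the last $l$ slots. Consider the finite decision problem whose state is this record together with the current measurement. In it, a recorded node evolves from its latest recorded state, and an unrecorded node has its steady-state law. Solve this problem by linear programming, and let $U$ be its optimal cost function. Following any simple path shows that $0\le U\le nd$.

After any real history and any move, the true law of the next measurement is within total variation $\varepsilon/(3nd)$ of the law used in this problem. The two expectations of the next value of $U$ thus differ by at most $\varepsilon/3$, while the move costs at least $1$.

Let $U_0$ be the expected initial value of $U$. Summing the optimality inequalities along any policy gives $U_0\le(1+\varepsilon/3)D^*$. Summing the equalities along a policy $tp$ that attains the minima gives $(1-\varepsilon/3)D(tp)\le U_0$. Finally, $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. □

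When $n$, $m$ and $d$ are polynomial in $\tau$ and $\varepsilon$ is fixed, the header has $O(\tau\log^2\tau)$ bits and the computation takes time $2^{O(\tau\log^2\tau)}$.

## VI. CONCLUSION

In the worst case, forgetting multiplies the expected delay by $(1-o(1))\tau$ and never by more than $\tau$. A loop-free routing table attains this guarantee. Asymptotically, neither a header of up to order $\tau/\log^2\tau$ bits nor a polynomial-time approximation of the optimal delay can improve it, the latter unless P = NP. When every link takes at least one mixing time to traverse, the same table is exactly optimal.

The lower bounds use directed links, nodes with many states, and dependence among the links of a node. They do not settle the case of independent two-state links, or of policies that may leave information at the nodes. The logarithmic factors between Theorems 2 and 4 also remain open.

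## APPENDIX

### Proof of Lemma 2

The traveler never waits. For each designated lock he keeps a pointer to one door, and he uses that door. If he finds it bad, which we call a *failure*, he redraws the pointer uniformly within the lock and returns to $v_s$. At $v_f$ he takes an unused row, and he goes to $v_d$ from the first winning ticket. If he is at $v_s$ at time $\tau^5$ or later, he takes the closed link to $v_d$.

Let $\theta\le2\tau^5$ be the time at which he arrives from a ticket or takes that closed link. Let $\Phi$ be the number of failures.

A failed run lasts at most $7r$ slots. Any other run lasts at most $6r+L+2\le(1+8\eta)L$ slots and, unless it is the last, sees $L$ new tickets. Each new ticket wins with conditional probability $p$, so the expected number seen is at most $\tau^2$. Therefore

$$E[\theta]\le(1+8\eta)(\tau^2+L)+7r\,E[\Phi].\tag{4}$$

Let $\Psi\le2Kr$ be the number of pointers that currently point to bad doors. The transitions of one slot increase $\Psi$ by at most $2Kr/\tau$ in expectation. A failure decreases $\Psi$ by one with probability at least $q/2$, provided its lock then has at least $q\tau/2$ good doors.

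By Chernoff's bound, the expected number of slots up to $2\tau^5$ in which some designated lock has fewer good doors is at most $(2\tau^5+1)\cdot2Kr\,e^{-q\tau/8}\le1$. Since $\Psi\ge0$,

$$\frac q2\,(E[\Phi]-1)\le2Kr\,(1+E[\theta]/\tau).$$

By (3), this gives $7rE[\Phi]\le7r+\eta\tau+\eta E[\theta]$. Substituting in (4), we get $E[\theta]\le(1+O(\eta))\tau^2$.

The closed link is used with probability at most $E[\theta]/\tau^5$, so it adds at most $E[\theta]/\tau$ to the expected delay. □

### Proof of Lemma 3

Let $\mathcal B$ be the event that some run reaches $v_f$ before time $T$ after crossing more than $r/2$ stages quickly.

Fix the index of a run and a set of more than $r/2$ stages. By successive conditioning, the probability that all these stages are entered before $T$ with conditional probability of a quick crossing at most $1/16$, and are then crossed quickly, is at most $16^{-r/2}$. There are at most $T$ runs and $2^r$ sets. Hence

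$$\Pr(\mathcal B)\le\tau^{-4}+T\,2^{-r}\le\tau^{-3}.$$

Let $\theta$ be the smaller of $T$ and the first time at which a winning ticket is measured. Closed links take $T$ slots, so the delay truncated at $T$ is at least $\theta$.

As long as no win has been seen, an arrival at a ticket finds it winning with conditional probability at most $p$. A waiting slot at a ticket produces a win with probability $p/\tau$. Let $N$ count the arrivals at tickets that occur before time $T$ and no later than $\theta$. Then

$$\Pr(\theta<T)\le p\,E[N]+\frac p\tau E[\theta].$$

Outside $\mathcal B$, each run that reaches $v_f$ before $T$ has first spent at least $rA\tau/2$ slots in the stages. Thus $N\le2L\theta/(rA\tau)=2\eta\theta/\tau$. On $\mathcal B$ we have $N\le T$. It follows that

$$\Pr(\theta<T)\le(1+2\eta)\frac{E[\theta]}{\tau^3}+\frac1\tau .$$

Also $\Pr(\theta=T)\le E[\theta]/\tau^4$. The two probabilities sum to one, which gives $E[\theta]\ge(1-O(\eta))\tau^3$. □

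### Proof of Theorem 2

Take the largest $K$ satisfying (3), so that $K=\Theta(\tau/\log^2\tau)$, and use the stages described before the theorem. Lemma 2 applies with all locks designated. By Lemma 3, it suffices to prove that every $b$-bit policy with $b\le K/(1024(A+2))$ is stalled, and then to choose $\eta$ small in terms of $\varepsilon$.

At an entry to a stage at time $t$, we condition on the entire past, on the incoming header $h$, and on the states of all slow nodes at time $t$. Let $x$ and $y$ be the states of the relays and doors of that stage, with $y_o=1$ if door $o$ is good. The conditional probability of a quick crossing depends only on the stage and on $t,h,x,y$.

Fix the stage, $t$ and $h$, and regard $(x,y)$ as drawn from the steady state. Call the $A\tau$ slots following $t$ the *window*.

Let $p_z$ be the probability that the traveler moves to relay $z$ over an open link within the window. It does not depend on $(x,y)$. We have $\sum_zp_z\le1$ and $p_z\le A\tau/\tau^4$. By Hoeffding's inequality, except with probability $Ke^{-2\tau/A}$ over $x$, every outcome $a$ satisfies

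$$\sum_zp_z\mathbf 1\{x_z=a\}\le2/K.\tag{5}$$

Let $w_o$ be the probability that he continues to door $o$ over an open link within the window. He has measured no door since time $t$, so $w_o$ depends on $x$ but not on $y$. To reach lock $a$, his relay must show $a$ at time $t$ or be redrawn to $a$ in the window. The latter has probability at most $A/K$. Thus (5) implies $w_o\le(A+2)/K$, and hence $\sum_ow_o^2\le(A+2)/K$.

A second application of Hoeffding's inequality shows that, except with probability $e^{-K/(512(A+2))}$ over $y$,

$$\sum_ow_oy_o\le q+1/32.\tag{6}$$

A quick crossing requires the chosen door to be good at time $t$, or to be redrawn good in the window. The latter has probability at most $Aq$. So under (6), a quick crossing has probability at most $(A+1)q+1/32\le1/16$.

At every fixed time the chains are in steady state, whatever the traveler does. The probability that (6) fails for some stage, some $t<T$ and some header is therefore at most

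$$rT\,2^b\big(Ke^{-2\tau/A}+e^{-K/(512(A+2))}\big)\le\tau^{-4}$$

for large $\tau$. Hence the policy is stalled. □

### Proof of Theorem 3

An instance of *Label Cover* consists of a bipartite graph with $K$ edges, a label set for each side, and a map $f_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e$ if $f_e$ maps the label of its left end to the label of its right end. The *value* is the largest fraction of edges that one labeling satisfies. We use two published results.

- For every constant $c$, it is NP-Hard to distinguish value $1$ from value at most $(\log N)^{-c}$ in instances of size $N$ with label sets of size at most $N$ [17].
- 3SAT on formulas of size $N$ reduces to distinguishing value $1$ from value at most $(\log N)^{-4}$, with $K\le N^{1+o(1)}$, and with label sets and reduction time bounded by $2^{\mathrm{polylog}\,N}$ [18].

In both cases we may assume that $K$ is large, and that a negative instance has value at most $\delta=(\log K)^{-3}$. Let $\tau$ be the least integer exceeding $K$ that satisfies (3). Then $\tau=O(K\log^2K)$.

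*The stage.* Make as many copies of each vertex as its degree, so that each side has $K$ copies. There is a lock $(u,\alpha)$ for each left copy $u$ and left label $\alpha$, and a lock $(w,\alpha')$ for each right copy $w$ and right label $\alpha'$.

The first selector draws a uniform left copy $u$, and opens the doors of all locks $(u,\alpha)$. Lock $(u,\alpha)$ leads to a selector of its own. That selector draws a uniform edge $e$ at the vertex of $u$, and a uniform copy $w$ of the right end of $e$. It opens the doors of lock $(w,f_e(\alpha))$. All right locks lead to the next stage.

Under these distributions $e$ and $w$ are each uniform. Given $e$, the copies $u$ and $w$ are independent uniform copies of its ends. The network has size polynomial in $K$ and the sizes of the label sets.

*Positive instances.* Designate the $2K$ locks given by a labeling of value $1$. Lemma 2 gives $D^*\le(1+O(\eta))\tau^2$.

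*Negative instances.* We show that every policy is stalled with respect to its own history. Condition on that history at an entry to a stage at time $t$, and define the window as before. Call a node *recent* if it was measured in the preceding $6\tau$ slots. There are at most $6\tau$ recent nodes. A slow node that is not recent, with steady-state law $\nu$, is in a given set $S$ of states at time $t$ or during the window with probability at most

$$e^{-6}+(A+1)\nu(S).\tag{7}$$

The traveler chooses each node of the stage before measuring it in this run, and the chains are conditionally independent. So (7) applies also to the nodes he chooses.

For each copy, list the labels whose locks in this stage contain a recent door. For a left copy $u$, let $g(u)$ be the maximum, over $\alpha$ in its list, of the probability given $u$ that $f_e(\alpha)$ is in the list of $w$. Set $g(u)=0$ if the list is empty. Let $\bar g$ be the mean of $g(u)$.

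We bound $\bar g$ by the standard list-decoding argument. Fix $\kappa>0$. At most a fraction $\kappa$ of the right copies have lists longer than $6\tau/(K\kappa)$. Label each left copy by a maximizing label, and each right copy by a random label from its list. Use arbitrary labels where lists are empty. Give each original vertex the label of an independently chosen random copy.

The expected fraction of satisfied edges is at least $(\bar g-\kappa)K\kappa/(6\tau)$, and it is at most $\delta$. Taking $\kappa=\sqrt{6\delta\tau/K}$ gives $\bar g\le2\kappa=o(1)$. Put $\zeta=\sqrt{2\kappa}$. By Markov's inequality, $g(u)>\zeta$ for at most a fraction $\zeta$ of the left copies.

A quick crossing uses two relays and two doors, and it implies one of the following events.

1. One of the relays is recent. A hub offers any given relay within the window with probability at most $A/\tau^3$. So this event has probability at most $12A/\tau^2$.
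2. One of the doors is not recent and is good during the window. By (7), this has probability at most $2e^{-6}+2(A+1)q$.
3. Neither relay is recent, and both doors are recent. Then either the first relay shows some $u$ with $g(u)>\zeta$, or the second relay shows an outcome from a set of steady-state probability at most $\zeta$. By (7), this has probability at most $2e^{-6}+2(A+1)\zeta$.

The total is at most $4e^{-6}+1/32+o(1)<1/16$ for large $K$. Thus every policy is stalled, and Lemma 3 gives $D^*\ge(1-O(\eta))\tau^3$.

For $\eta$ small in terms of $\varepsilon$, the two cases differ by a factor greater than $(1-\varepsilon)\tau$. With [17], this proves NP-Hardness. With [18], we have $\tau\le N^{1+o(1)}$ and a network of size $2^{\mathrm{polylog}\,N}$. An algorithm with the stated running time would then solve 3SAT in time $2^{N^{1-\Omega(1)}}$. By the sparsification lemma [16], this contradicts the Exponential Time Hypothesis. □
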